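# EXACT VERSIONS OF FINITE POPULATION STUDENT'S STATISTIC

Claude

*Autonomous unpublished manuscript*

We ask when randomization can remove altogether the error of the normal approximation to Student's statistic, based on $N$ units drawn without replacement from $n$. If nothing is assumed about the population, there are two sharp thresholds. A test of the mean whose size is exactly $\alpha<1/2$ for every population can have power above $\alpha$ if and only if $N\ge n/2$. When $N/n$ has a limit in $(0,1)$, such a test can agree asymptotically with Student's test, on populations with bounded third absolute moments and variances bounded away from zero, if and only if this limit is at least $1-\alpha$. If bounds for the values are known, the thresholds disappear. For stratified simple random sampling with arbitrary sample sizes we then construct a statistic which is exactly standard normal. It is asymptotically equivalent to the stratified Student statistic when every stratum has many sampled and many unsampled units and the ranges satisfy a negligibility condition.

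**1. Introduction and results.** Consider a population of real numbers $x_1,\dots,x_n$ with mean $\mu$ and variance $\sigma^2$. Draw $X_1,\dots,X_N$, $1\le N<n$, from it at random without replacement. Put
$$p=N/n,\qquad q=1-p,\qquad m=n-N,\qquad w^2=Nq .$$
Student's statistic for the hypothesis $\mu=0$ is
$$T=\frac{N\overline X}{w\hat\sigma},\qquad \overline X=\frac1N\sum_{i=1}^NX_i,\qquad \hat\sigma^2=\frac1N\sum_{i=1}^N(X_i-\overline X)^2,$$
with $T=0$ when $\hat\sigma=0$. Bloznelis (1999) proved that, for $\mu=0<\sigma$,
$$\sup_x|\mathbf P\{T<x\}-\Phi(x)|\le c\,\frac{\mathbf E|X_1|^3}{w\sigma^3}, \tag{1.1}$$
where $\Phi$ is the standard normal distribution function. Such an inequality serves to control the size of a test or the coverage of an interval. Its right-hand side, however, is unknown to the statistician and need not be small. We determine when the error can be made zero.

Fix $0<\alpha<1/2$. A *test* is a measurable function $\psi:\mathbb R^N\to[0,1]$, the probability of rejection. We call it *exact* if
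$$\mathbf E\,\psi(X_1,\dots,X_N)=\alpha\quad\text{for every population with }\mu=0 .$$
Equality is required. Randomization is therefore unavoidable, as the population $(0,\dots,0)$ shows.

THEOREM 1.1. (i) *If $N<n/2$, every exact test has power $\alpha$ at every population, whatever its mean.*

(ii) *If $N\ge n/2$, there is an exact test whose power is at least $\alpha$ for $\mu>0$, and equals $2\alpha$ for $\mu>q(\max x_j-\min x_j)$.*

(iii) *For all $N<n$, the power of an exact test never exceeds $\alpha/q$.*

The next result says when exactness costs nothing asymptotically. Let $\Gamma$ be a set of the form $[z,\infty)$ or $\{x:|x|\ge z\}$ with standard normal measure $\alpha$. Student's test rejects when $T\in\Gamma$. Call a sequence of populations *regular* if $\mathbf E|X_1|^3$ is bounded and $\sigma$ is bounded away from zero. The means need not vanish, so local and fixed alternatives are included.

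THEOREM 1.2. *Let $n\to\infty$ and $q\to q_0\in(0,1)$. There exist exact tests $\psi_n$ such that*
$$\mathbf E\,|\psi_n-\mathbb I_{T\in\Gamma}|\to0\quad\text{along every regular sequence of populations} \tag{1.2}$$
*if and only if $q_0\le\alpha$.*

Regularity enters only in (1.2). The size is exactly $\alpha$ for all null populations, including those dominated by a few units, for which $T$ may be far from normal. Thus small values of $q$, which make (1.1) worse, are what makes exact and efficient testing possible. We claim no rate in (1.2), and nothing about power along irregular sequences.

COROLLARY 1.3. *Let $n\to\infty$ and $q\to q_0\in(0,1)$. Along a regular sequence with $\liminf\mu>0$, the largest limiting power of exact tests is $\min(1,\alpha/q_0)$ if $q_0<1/2$, and $\alpha$ if $q_0>1/2$.*

For smaller sampling fractions some prior information is needed. We show that bounds for the values suffice, even in stratified sampling, where the individual stratum means are nuisance parameters.

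Suppose that there are $H$ strata. Stratum $h$ has mean $\mu_h$ and consists of $n_h$ numbers in a known interval $[a_h,b_h]$, $a_h<b_h$. Independently for different $h$, we draw $X_{h1},\dots,X_{hN_h}$, $1\le N_h<n_h$, without replacement. We allow $n_h=\infty$, meaning i.i.d. sampling from a distribution on $[a_h,b_h]$; then $p_h=0$. The symbols $q_h,w_h,\overline X_h,\hat\sigma_h$ have their earlier meaning. The parameter is $\theta_0=\sum_h\mu_h$. Any linear combination of the means with nonzero coefficients takes this form after rescaling the strata. Student's statistic is now
$$T(\theta)=\frac{\hat\theta-\theta}{\sqrt{\hat v}},\qquad \hat\theta=\sum_h\overline X_h,\qquad \hat v=\sum_hv_h,\qquad v_h=\frac{q_h\hat\sigma_h^2}{N_h}.$$

To define its exact version, first consider one stratum and omit the index $h$. Let $\ell(y)=(e^{py}-1)/p$, with $\ell(y)=y$ if $p=0$. For real $t$ put $y_0(t)=\max(-ta,-tb)/N$ and
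$$W_i=qX_i+p\overline X,\qquad \pi_i(t)=\gamma\int_{y_0(t)}^\infty e^{-Ny}\prod_{j\ne i}\ell\Big(y+\frac{tX_j}{N}\Big)\,dy . \tag{1.3}$$
The constant $\gamma=\gamma(N,p)$ is determined by $\pi_i(0)=1$.

A multi-index $I=(i_1,\dots,i_H)$ selects one observation from every stratum. Write $\operatorname{Av}$ for the average over all multi-indices, and set
$$W_I=\sum_hW_{hi_h},\qquad P_I(t)=e^{-t\theta}\prod_h\pi_{hi_h}(t),\qquad M_I^{\pm}=\int_0^\infty P_I(\pm t)\,dt\in(0,\infty],$$
$$F(u,\theta)=u-\operatorname{Av}\,(W_I-\theta)\min\{uM_I^-,\,(1-u)M_I^+\},\qquad 0<u<1. \tag{1.4}$$
Finally, take $\xi$ uniform on $(0,1)$ and independent of the sample, and define
$$T^*(\theta)=\Phi^{-1}\big(\inf\{u\in(0,1):F(u,\theta)\ge\xi\}\big),\qquad \inf\varnothing=1 .$$

THEOREM 1.4. *For all $H$, $N_h$, $n_h$ and all strata with values in the intervals $[a_h,b_h]$,*
$$\mathbf P\{T^*(\theta_0)\le x\}=\Phi(x),\qquad x\in\mathbb R .$$
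*Moreover, $T^*(\theta)$ is nonincreasing in $\theta$. Hence, for $z>0$, the set $\{\theta:|T^*(\theta)|\le z\}$ is an interval with coverage exactly $2\Phi(z)-1$.*

THEOREM 1.5. *Consider any sequence of designs and observed samples with $\hat v>0$ such that, for some fixed integer $k\ge1$,*
$$\min_hw_h\to\infty,\qquad \sum_h\lambda_h^k\to0,\qquad\text{where } \lambda_h=\frac{b_h-a_h}{N_h\sqrt{\hat v}} . \tag{1.5}$$
*If $\theta$ varies so that $T(\theta)$ stays bounded, then $T^*(\theta)-T(\theta)\to0$ in probability with respect to $\xi$. In particular, the interval of Theorem 1.4 has endpoints $\hat\theta\pm(z+o_P(1))\sqrt{\hat v}$.*

Condition (1.5) involves only observable quantities. Whatever the number of strata, it holds with $k=2$ if $\max_h(b_h-a_h)/(w_h\hat\sigma_h)\to0$.

EXAMPLE. Take $H=2$ and change the sign of the second stratum. We obtain an exact solution of the nonparametric Behrens–Fisher problem for two populations with known bounds. Their shapes, variances, sample sizes and sampling fractions may all differ. Under (1.5) the interval has asymptotically the usual width. The difference of two binomial or hypergeometric proportions is a special case. Studentized permutation tests, by comparison, are exact for equal distributions and asymptotically valid otherwise [Chung and Romano (2013)].

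The usual way to reduce the error in (1.1) is an Edgeworth correction; see Babu and Singh (1985) for finite populations and Hall and Jing (1995) for uniform coverage bounds. For i.i.d. observations, Bahadur and Savage (1956) showed that no nontrivial test of the mean is valid for all distributions. Hoeffding (1977) proved bounded completeness for families defined by moment constraints. Parts (iii) and (i) of Theorem 1.1 are the respective finite population counterparts, while the positive part of Theorem 1.2 has no i.i.d. analogue.

For one sample of bounded observations, efficient intervals with coverage *at least* the nominal level go back to Romano and Wolf (2000). Recent contributions include Ming et al. (2026) and Martinez-Taboada and Ramdas (2026), who also treat sampling without replacement. Closest to Theorems 1.4 and 1.5 are the leave-one-out methods of Zhu and Duchi (2026) and of the preprint *Leave-one-out testing by betting*. The latter gives a randomized interval with exact coverage and asymptotically optimal width for the mean of one bounded variable, extending Stevens (1950). Several i.i.d. samples of equal size reduce to that problem by pairing. Pairing does not achieve this for finite strata with different sampling fractions.

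The proof of Theorem 1.2 uses antisymmetric functions of an exchangeable pair, as in Stein (1986). It also uses an alternating series with smoothed coefficients, a device familiar from Good and Toulmin (1956) and Efron and Thisted (1976). The differencing in the proof of Theorem 1.1 is that of the classical proof of the Darmois–Skitovich theorem.

**2. Proofs.** The results are proved in the order stated. Three lemmas are formulated where they are needed and proved in Section 3.

We use the following form of the theorem of Erdős and Rényi (1959). If $p$ stays away from $0$ and $1$ and $\max_j|x_j-\mu|=o(\sigma\sqrt n)$, then $N(\overline X-\mu)/(w\sigma)$ is asymptotically standard normal. Under the same conditions $\hat\sigma/\sigma\to1$ in probability, by Chebyshev's inequality.

Let $S$ be the set of sampled units and $S'$ its complement. For a set $G$ of units write $x(G)=\sum_{j\in G}x_j$. The letter $Z$ denotes a standard normal variable.

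PROOF OF THEOREM 1.1. (i) The power of $\psi$ depends only on its symmetrization. It therefore suffices to prove the following: if $2N<n$, if $f:\mathbb R^N\to\mathbb R$ is bounded and symmetric, and if
$$\sum_{|G|=N}f(x_G)=0\quad\text{whenever } x_1+\dots+x_n=0, \tag{2.1}$$
then $f\equiv0$. Here $x_G=(x_j)_{j\in G}$. We use induction on $N$ with $n$ fixed, the case $N=0$ being trivial.

Fix $d\in\mathbb R^N$, and let $\Delta_i$ be the difference operator with step $d_i$ in the $i$th argument. Put $G_0=\{1,\dots,N\}$. For each $G\ne G_0$ choose $i\in G_0\setminus G$ and $j\notin G\cup G_0$, which is possible because $2N<n$. The translation that adds $d_i$ to $x_i$ and subtracts it from $x_j$ preserves the constraint in (2.1). The corresponding difference operator annihilates $f(x_G)$ and acts on $f(x_{G_0})$ as $\Delta_i$.

Applying all these commuting operators to (2.1), we find that $(\Delta_1\cdots\Delta_N)^rf\equiv0$ for some $r\ge1$. A bounded function $g$ with $\Delta_i^2g\equiv0$ satisfies $\Delta_ig\equiv0$. Hence $\Delta_1\cdots\Delta_Nf\equiv0$.

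Evaluated at the origin, this identity expresses $f(d)$ as a signed sum of values of $f$ in which at least one $d_i$ is replaced by zero. Divide each term equally among the replaced indices. This gives $f(d)=\sum_if_1((d_j)_{j\ne i})$ with $f_1$ bounded and symmetric. By (2.1), $f_1$ satisfies (2.1) with $N-1$ in place of $N$. Thus $f_1\equiv0$ and $f\equiv0$.

(ii) Since $m\le N$, we may take
$$\psi=\alpha+\alpha\operatorname{sign}(X_1+\dots+X_m+N\overline X).$$
The argument of the sign equals $n\mu+(X_1+\dots+X_m-x(S'))$. The expression in parentheses is symmetrically distributed, and its absolute value is at most $m(\max x_j-\min x_j)$. All the assertions follow.

(iii) Take any population and any unit $j$, and alter $x_j$ so that the mean becomes zero. Samples avoiding $j$ are unaffected, so $\mathbf E\,\psi\,\mathbb I_{j\notin S}\le\alpha$ for the original population. Summation over $j$ gives $m\mathbf E\psi\le n\alpha$. $\square$

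In the next two lemmas $0<\varrho<1$ is fixed.

LEMMA 2.1. *For every $0<\varepsilon<1/2$ there is a bounded Lipschitz function $f$ on $\mathbb R^2$ such that $f(x,y)=-f(y,x)$, the products $x\,\partial_xf$ and $y\,\partial_yf$ are bounded, and*
$$g(x):=\mathbf Ef\big(x,-\varrho x+\sqrt{1-\varrho^2}\,Z\big)$$
*satisfies*
$$-(1-\varepsilon)\alpha\le g(x)\le(1-\varepsilon)(1-\alpha)\quad\text{for all }x, \tag{2.2}$$
$$|\alpha+g(x)-\mathbb I_{x\in\Gamma}|\le3\varepsilon\quad\text{if }\operatorname{dist}(x,\partial\Gamma)\ge\varepsilon. \tag{2.3}$$

Such an $f$ changes by $o(1)$, uniformly, when either argument is shifted by $o(1)$ or multiplied by $1+o(1)$.

LEMMA 2.2. *Let $\Omega=\{\zeta\in\mathbb C:|\zeta|+|1-\zeta|\le1/\varrho\}$. For every $\delta>0$ there are real numbers $\kappa_0,\kappa_1,\dots$, only finitely many of them nonzero, such that every real polynomial $\Lambda(\zeta)=\sum_j\Lambda_j\zeta^j$ satisfies*
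$$\Big|\sum_j\kappa_j\Lambda_j-\Lambda(1)\Big|\le\delta\sup_\Omega|\Lambda| .$$

PROOF OF THEOREM 1.2. Along a regular sequence with $\mu=1$, the power of Student's test tends to one. So (1.2) and Theorem 1.1(iii) force $q_0\le\alpha$.

Conversely, assume that $q_0\le\alpha$, and put $\varrho=q_0/(1-q_0)=\lim m/N$. Then
$$0<\varrho\le\alpha/(1-\alpha)<1. \tag{2.4}$$
Fix $\varepsilon$ and take $f,g$ from Lemma 2.1. Take the $\kappa_j$ from Lemma 2.2, with $\delta\sup|f|\le\varepsilon\alpha/2$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. Products with a vanishing factor $\chi$ are understood to be zero.

*Construction.* Call a unit *large* if its value exceeds $n^{2/5}$ in modulus, and *small* otherwise. Split $S$ at random into a block $B$ of size $m$ and a remainder $R$. Let $L_R$ be the set of large units in $R$. Let $s_R$ be the standard deviation of the small values in $R$, or zero if there are none. Define
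$$\psi=\alpha+\mathbf E_B\,\chi(s_R)\,\kappa_{|L_R|}\Big(\frac{-\varrho}{1-\varrho}\Big)^{|L_R|}\sum_{G\subset L_R}f\Big(\frac{x(S)-x(G)}{ws_R},\ \frac{-x(B)-x(L_R\setminus G)}{ws_R}\Big), \tag{2.5}$$
where $\mathbf E_B$ averages over the split. This is a function of the sample.

If $\mu=0$, then $x(S)=-x(S')$. Given $R$, the sets $S'$ and $B$ are exchangeable. Interchanging them, and replacing $G$ by $L_R\setminus G$, changes the sign of the sum in (2.5). Hence $\mathbf E\psi=\alpha$ for every population with $\mu=0$. The main task is to show that $0\le\psi\le1$ for every sample.

*Evaluation of $\psi$.* Let $L$ be the set of large units in $S$ and $k=|L|$. Let $s$ be the standard deviation of the small values in $S$, and put $T^\circ=x(S\setminus L)/(ws)$. We claim that, uniformly over all samples in $\mathbb R^N$,
$$\big|\psi-\alpha-\chi(s)(-\varrho)^kg(T^\circ)\big|\le\varepsilon\alpha/2+o(1). \tag{2.6}$$
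It suffices to check this along an arbitrary sequence of samples. After passing to a subsequence, one of three cases occurs.

Suppose first that $k\to\infty$. The hypergeometric variable $|L_R|$ has mean $k(N-m)/N\to\infty$ and variance at most its mean. Hence $\kappa_{|L_R|}=0$ with probability tending to one. The integrand in (2.5) is uniformly bounded, so $\psi\to\alpha$ and (2.6) holds.

Suppose next that $k$ is constant and $s\to0$. Then $s_R^2\le s^2(N-k)/(N-m-k)\to0$. So $\chi(s_R)=\chi(s)=0$ eventually, and (2.6) holds again.

Finally, let $k$ be constant and $s$ be bounded away from zero. For $L'\subset L$,
$$\mathbf P_B\{L_R=L'\}\to(1-\varrho)^{|L'|}\varrho^{k-|L'|}.$$
Given this event, $B\setminus L$ is a simple random sample of size $m+O(1)$ from $S\setminus L$. All values in $S\setminus L$ are $o(s\sqrt n)$. Therefore $s_R/s\to1$ in probability. The variable $-x(B\setminus L)/(ws)$ has mean $-(m/N)T^\circ+o(1)$ and variance tending to $(1-\varrho)/(1-q_0)=1-\varrho^2$. After centering it is asymptotically normal, by the Erdős–Rényi theorem.

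The two numerators in (2.5) equal $x(S\setminus L)+x(L\setminus G)$ and $-x(B\setminus L)-x(L\setminus G)$. By the continuity properties of $f$, the conditional expectation of the term with index $G$, multiplied by $\chi(s_R)$, is $\chi(s)f_G+o(1)$, where
$$f_G=\mathbf Ef\Big(T^\circ+\frac{x(L\setminus G)}{ws},\ -\frac mNT^\circ+\sqrt{1-\varrho^2}\,Z-\frac{x(L\setminus G)}{ws}\Big).$$
This number does not depend on $L'$. Consequently,
$$\psi-\alpha=\chi(s)\varrho^k\sum_{G\subset L'\subset L}\kappa_{|L'|}(-1)^{|L'|}f_G+o(1)=\chi(s)\sum_j\kappa_j\Lambda_j+o(1),$$
where the $\Lambda_j$ are the coefficients of
$$\Lambda(\zeta)=\varrho^k\sum_{G\subset L}(-\zeta)^{|G|}(1-\zeta)^{k-|G|}f_G .$$
On $\Omega$ we have $|\Lambda(\zeta)|\le\varrho^k(|\zeta|+|1-\zeta|)^k\sup|f|\le\sup|f|$. Also $\Lambda(1)=(-\varrho)^kf_L$, and $f_L=g(T^\circ)+o(1)$ because $m/N=\varrho(1+o(1))$. Lemma 2.2 now yields (2.6).

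*Conclusion.* By (2.4), multiplication by $-\varrho$ maps the interval in (2.2) into itself. Thus (2.6) shows that, for all $n\ge n(\varepsilon)$, we have $0\le\psi\le1$ for every sample, and $\psi$ is an exact test. By (2.3) and (2.6) we may also arrange that
$$|\psi-\mathbb I_{T\in\Gamma}|\le4\varepsilon\quad\text{if } k=0,\ \hat\sigma\ge2\varepsilon,\ \operatorname{dist}(T,\partial\Gamma)\ge\varepsilon . \tag{2.7}$$
Let $\varepsilon=\varepsilon_n\to0$ so slowly that $n\ge n(\varepsilon_n)$ for all large $n$. For the remaining $n$ take $\psi_n\equiv\alpha$.

Along a regular sequence $\max|x_j|=O(n^{1/3})$. Hence $k=0$ eventually, and $\hat\sigma/\sigma\to1$ in probability. Moreover, $T\hat\sigma/\sigma$ is a nonrandom shift of an asymptotically standard normal variable. So the conditions in (2.7) hold with probability tending to one, which proves (1.2). $\square$

PROOF OF COROLLARY 1.3. The upper bounds follow from Theorem 1.1, and the constant test has power $\alpha$. For $q_0\le\alpha$ use the tests of Theorem 1.2. For $\alpha<q_0<1/2$ apply that theorem with size $q_0$ and multiply the resulting tests by $\alpha/q_0$. $\square$

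PROOF OF THEOREM 1.4. We show that $F(u,\theta_0)$ has mean $u$, that $0\le F\le1$, and that $F$ is continuous and nondecreasing in each argument. The theorem follows, since then $T^*(\theta)\le\Phi^{-1}(u)$ if and only if $\xi\le F(u,\theta)$.

*Finiteness.* In one stratum, $W_i=X_i+(p/N)\sum_{j\ne i}(X_j-X_i)$ is increasing in $X_i$, with slope $q+p/N$. Let $W_i^-$ and $W_i^+$ be its values at $X_i=a$ and $X_i=b$. For $y,s\ge0$,
$$e^{ps}\ell(y)\le\ell(y+s)\le e^{ps}(\ell(y)+s).$$
Shifting the lower limit in (1.3) to zero, we obtain
$$e^{tW_i^-}\le\pi_i(t)\le c(1+|t|)^Ne^{tW_i^-},\qquad t\ge0,$$
where $c$ does not depend on the sample. For $t\le0$ the same holds with $W_i^+$.

Let $W_I^\pm$ denote the sums over the strata. Then $M_I^+$ is finite exactly for $\theta>W_I^-$, and $M_I^-$ is finite exactly for $\theta<W_I^+$. As maps of $\theta$ into $(0,\infty]$ both are continuous, the first nonincreasing and the second nondecreasing. Since $W_I^+-W_I^-$ is a positive constant, the minimum in (1.4) is uniformly bounded and continuous in each of $u$ and $\theta$.

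*The mean.* In a finite stratum, $nW_i=(m+1)X_i+\sum_{j\ne i}X_j$. Given the other observations, $X_i$ is uniform on the remaining $m+1$ units. Hence $W_i$ has conditional mean $\mu$. This also holds for $p=0$, when $W_i=X_i$. The numbers $M_I^\pm$ do not involve the observations selected by $I$. Therefore each term of the average in (1.4) has mean zero at $\theta=\theta_0$, and $\mathbf EF(u,\theta_0)=u$.

*A differential identity.* Let $g_i(y,t)$ be the integrand in (1.3), including the factor $\gamma$. Let $g_{ij}$ be the same expression with the $j$th factor also omitted, and let $\pi_{ij}=\pi_{ji}$ be its integral over $y\ge y_0(t)$. From $\ell'=1+p\ell$ we get
$$(N\partial_t-X_i\partial_y)g_i=NW_ig_i+\sum_{j\ne i}(X_j-X_i)g_{ij}.$$
Put $x_*=a$ for $t>0$ and $x_*=b$ for $t<0$, so that $y_0=-tx_*/N$. Integration in $y$ gives
$$\pi_i'=W_i\pi_i+\frac1N\sum_{j\ne i}(X_j-X_i)\pi_{ij}-\frac{X_i-x_*}{N}\,g_i(y_0,t),\qquad t\ne0. \tag{2.8}$$

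Write $I'\prec I$ if $I'$ is obtained from $I$ by replacing a single index $i=i_h$ with an index $j$ for which $X_{hj}<X_{hi}$. For such a pair define
$$J_{II'}(t)=\frac{X_{hi}-X_{hj}}{N_h}\,\frac{\pi_{hij}(t)}{\pi_{hi}(t)}\,P_I(t)\ge0 .$$
By (2.8) and the product rule,
$$P_I'=(W_I-\theta)P_I-\sum_{I'\prec I}J_{II'}+\sum_{I'\succ I}J_{I'I}-K_I,\qquad\text{where } tK_I(t)\ge0. \tag{2.9}$$

If $X_j<X_i$, then $g_j-g_i=g_{ij}\{\ell(y+tX_i/N)-\ell(y+tX_j/N)\}$ has the sign of $t$. Hence
$$t\,(P_{I'}(t)-P_I(t))\ge0\quad\text{for } I'\prec I. \tag{2.10}$$
Put $U_I=M_I^+/(M_I^++M_I^-)$, with the value $1$ if $M_I^+=\infty$. By (2.10), $U_I\le U_{I'}$ whenever $I'\prec I$.

Let $\mathcal U=\{I:U_I<u\}$ and let $\mathcal L$ be its complement. The minimum in (1.4) equals $(1-u)M_I^+$ on $\mathcal U$ and $uM_I^-$ on $\mathcal L$. Write $\operatorname{Av}_{\mathcal U}$ for the average with the terms outside $\mathcal U$ replaced by zero, put $P_{\mathcal U}=\operatorname{Av}_{\mathcal U}P_I$, and use the same notation for $\mathcal L$. Set
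$$J=\operatorname{Av}_{\mathcal U}\sum_{I'\prec I,\ I'\in\mathcal L}J_{II'}\ge0 .$$
Now sum (2.9) over $\mathcal U$ and over $\mathcal L$. Pairs within one set cancel, and no pair $I'\prec I$ has $I'\in\mathcal U$ and $I\in\mathcal L$. We obtain
$$\begin{aligned}\operatorname{Av}_{\mathcal U}(W_I-\theta)P_I&\ge P_{\mathcal U}'+J,&& t>0,\\ \operatorname{Av}_{\mathcal L}(W_I-\theta)P_I&\le P_{\mathcal L}'-J,&& t<0.\end{aligned} \tag{2.11}$$

*Monotonicity.* The function $F$ is piecewise linear in $u$. Integrate (2.11), using $P_I\ge0$ and $P_{\mathcal U}(0)+P_{\mathcal L}(0)=1$. Away from the break points this gives
$$\partial_uF=1+\operatorname{Av}_{\mathcal U}(W_I-\theta)M_I^+-\operatorname{Av}_{\mathcal L}(W_I-\theta)M_I^-\ \ge\ \int_{\mathbb R}J\,dt\ \ge\ 0. \tag{2.12}$$
As $u\downarrow0$, only the terms with $M_I^-=\infty$ survive in (1.4). For these $\theta\ge W_I^+\ge W_I$, so $F(0+,\theta)\ge0$. In the same way $F(1-,\theta)\le1$.

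For fixed $u$, each $I$ passes from $\mathcal L$ to $\mathcal U$ once as $\theta$ increases. Away from these finitely many points,
$$\partial_\theta F=(1-u)\int_0^\infty\operatorname{Av}_{\mathcal U}\{1+t(W_I-\theta)\}P_I\,dt+u\int_{-\infty}^0\operatorname{Av}_{\mathcal L}\{1+t(W_I-\theta)\}P_I\,dt .$$
By (2.11) the integrands are at least $(tP_{\mathcal U})'$ and $(tP_{\mathcal L})'$, respectively. These have nonnegative integrals over $(0,r)$ and $(-r,0)$ for every $r>0$. Hence $\partial_\theta F\ge0$. $\square$

The function $F$ is unchanged when one stratum and $\theta$ are shifted by the same amount, or when all strata and $\theta$ are multiplied by the same positive number. In proving Theorem 1.5 we may therefore assume that
$$\overline X_h=0\ \text{ for all } h,\qquad \hat v=1 . \tag{2.13}$$

LEMMA 2.3. *Assume* (1.5) *and* (2.13), *and fix $K>0$. Uniformly in $|t|\le K$, in $h$ and in $i\ne j$,*
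$$\log\pi_{hi}(t)=-\frac{tX_{hi}}{N_h-1}-\frac{t^2v_h}2+O\Big(\frac{X_{hi}^2}{N_h^2}+\lambda_h^k\Big)+o(v_h), \tag{2.14}$$
$$\frac{\pi_{hij}(t)}{\pi_{hi}(t)}\ge(1-o(1))\,q_h,\qquad \Big|\frac{\pi_{hj}(t)}{\pi_{hi}(t)}-1\Big|\ge(1-o(1))\frac{|t|\,|X_{hi}-X_{hj}|}{N_h}. \tag{2.15}$$

PROOF OF THEOREM 1.5. Assume (2.13), so that $T(\theta)=-\theta$. Passing to a subsequence, let $T(\theta)\to\tau$. We use (2.12) to show that the distribution $F(\cdot,\theta)$ concentrates at $\Phi(\tau)$.

Put $D_I=\sum_hX_{hi_h}/(N_h-1)$ and $Q_I=\sum_hX_{hi_h}^2/N_h^2$. Summing (2.14) over $h$ gives
$$\log P_I(t)=t\tau-t^2/2-tD_I+O(Q_I)+o(1), \tag{2.16}$$
locally uniformly in $t$. Under $\operatorname{Av}$ the variables $X_{hi_h}$ are independent and centered. Hence
$$\operatorname{Av}D_I^2\le4\operatorname{Av}Q_I=4\sum_hv_h/w_h^2\to0 .$$
Call $I$ *typical* if $|D_I|+Q_I\le\epsilon$, where $\epsilon\to0$ sufficiently slowly. Changing one coordinate changes $|D_I|+Q_I$ by at most $3\max_h\lambda_h\to0$. So, for given $h,i,j$, the multi-indices with $h$th coordinate $i$ and $j$ are both typical for a proportion $1-o(1)$ of the choices of the other coordinates. This holds uniformly in $h,i,j$.

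The integrand in (1.3) is log-concave in $(y,t)$ on a convex set. Marginals of log-concave functions are log-concave [Prékopa (1973)], so each $P_I$ is log-concave. Thus (2.16) also gives a uniform exponential bound for the tails of the typical $P_I$. It follows that, uniformly over typical $I$,
$$M_I^\pm\to M^\pm:=\Phi(\pm\tau)/\Phi'(\tau),\qquad U_I\to\Phi(\tau).$$
Write $M=M^++M^-$ and $M_I=M_I^++M_I^-$, and note that $\int_0^\infty te^{\pm t\tau-t^2/2}dt=1\pm\tau M^\pm$.

Let $I'\prec I$ be typical, with $h$th coordinates $j$ and $i$, and put $d=(X_{hi}-X_{hj})/N_h$. Since $J_{II'}\ge0$ and (2.10) holds, we may restrict the integrals below to $|t|\le K$ and apply (2.15). Letting $K$ grow afterwards, we get
$$\int J_{II'}\,dt\ge(1-o(1))\,q_hd\,M,\qquad \pm(M_{I'}^\pm-M_I^\pm)\ge(1-o(1))\,d\,(1\pm\tau M^\pm).$$
Consequently,
$$U_{I'}-U_I=\frac{(M_{I'}^+-M_I^+)M_I^-+(M_I^--M_{I'}^-)M_I^+}{M_IM_{I'}}\ge(1-o(1))\frac dM .$$

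The pair $I,I'$ contributes to $J$ in (2.12) whenever $U_I<u\le U_{I'}$. Hence the increment of $F(\cdot,\theta)$ over any fixed neighborhood of $\Phi(\tau)$ is at least
$$(1-o(1))\sum_h\frac{q_h}{N_h^3}\sum_{i<j}(X_{hi}-X_{hj})^2=(1-o(1))\sum_hv_h=1-o(1).$$
This proves that $T^*(\theta)\to\tau$ in probability. For the endpoints of the interval, apply this result at values of $\theta$ with $T(\theta)$ slightly above and slightly below $\pm z$, and use the monotonicity of $T^*$. $\square$

**3. Auxiliary results.**

PROOF OF LEMMA 2.1. Choose a Lipschitz function $g_1$ with values in $[-\alpha,1-\alpha]$ such that $\mathbf Eg_1(Z)=0$ and $g_1=\mathbb I_\Gamma-\alpha$ outside the $\varepsilon$-neighborhood of $\partial\Gamma$. A suitable convex combination of an inner and an outer approximation has these properties. For $K\ge1$ put
$$\omega_K(x)=\min\{1,(K+1-|x|)_+\},\qquad g_2=(g_1-c_K)\omega_K,\qquad g_3=g_1(1-\omega_K),$$
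where $c_K$ is determined by $\mathbf Eg_2(Z)=0$. Then $c_K\to0$, so $g_2+g_3\to g_1$ uniformly as $K\to\infty$. Write $Y_x=-\varrho x+\sqrt{1-\varrho^2}\,Z$.

To represent $g_2$, define
$$V(x)=\sum_{j\ge0}\gamma_j((-\varrho)^jx),\qquad \gamma_j(y)=\mathbf Eg_2\big(y+\sqrt{1-\varrho^{2j}}\,Z\big).$$
The function $g_2$ is Lipschitz, compactly supported and centered. Therefore, with constants $c$ independent of $j$ and $y$,
$$|\gamma_j'(y)|\le\frac c{1+y^2},\qquad |\gamma_j(y)|\le c\min\{\varrho^{2j}+|y|,\ |y|^{-1}\}.$$
Summing geometric series, we see that the series for $V$ converges with uniformly bounded partial sums, and that $|V'(x)|\le c/(1+|x|)$. Moreover, $\mathbf E\gamma_j((-\varrho)^jY_x)=\gamma_{j+1}((-\varrho)^{j+1}x)$. Hence $V(x)-\mathbf EV(Y_x)=g_2(x)$.

To represent $g_3$, put $\varrho'=(1+\varrho)/2$. Let $\omega:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-\varrho',\varrho']$ and to $0$ outside $(-1,1)$. Set
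$$f_3(x,y)=g_3(x)\,\omega(y/x)-g_3(y)\,\omega(x/y),$$
a term being zero when its first factor is zero. The function $g_3$ vanishes on $[-K,K]$ and is constant near $+\infty$ and near $-\infty$. So $f_3$ has the required derivative bounds.

On the event $|Z|\le(\varrho'-\varrho)K$ we have $|Y_x|\le\varrho'\max(|x|,K)$, and therefore $f_3(x,Y_x)=g_3(x)$. Since $|f_3|\le2$, it follows that $\mathbf Ef_3(x,Y_x)-g_3(x)\to0$ uniformly in $x$ as $K\to\infty$.

Now take $f(x,y)=(1-2\varepsilon)\{V(x)-V(y)+f_3(x,y)\}$. For large $K$ we have $|g-(1-2\varepsilon)g_1|\le\varepsilon\alpha$, which implies (2.2) and (2.3). $\square$

PROOF OF LEMMA 2.2. The curve $\partial\Omega$ is an ellipse surrounding $0$ and $1$. By Runge's theorem, $1/(\zeta-1)$ can be approximated uniformly on $\partial\Omega$ by rational functions $r$ with poles only at $0$ and $\infty$, that is, by Laurent polynomials. For a sufficiently good approximation, Cauchy's formula gives
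$$\Big|\frac1{2\pi i}\oint_{\partial\Omega}\Lambda(\zeta)r(\zeta)\,d\zeta-\Lambda(1)\Big|\le\delta\sup_\Omega|\Lambda| .$$
Take for $\kappa_j$ the real part of the coefficient of $\zeta^{-j-1}$ in $r$. $\square$

PROOF OF LEMMA 2.3. We omit the index $h$. Put $\delta_j=tX_j/N$ and $d_i=\sum_{j\ne i}\delta_j^2$. By (2.13),
$$\sum_j\delta_j=0,\qquad|\delta_j|\le K\lambda,\qquad 0\le y_0(t)\le K\lambda,\qquad qd_i=t^2v-q\delta_i^2,\qquad v\le1 .$$
Let $\mathbf E_\nu$ denote integration against the probability density $\nu(y)=\gamma e^{-Ny}\ell(y)^{N-1}$ on $(0,\infty)$, and write $\eta=1/\ell(y)$. Integration by parts gives
$$\mathbf E_\nu\eta^r=\prod_{l=1}^r\frac{Nq+lp}{N-l},\qquad 1\le r<N. \tag{3.1}$$
In particular, $\mathbf E_\nu\eta=q+1/(N-1)$. Since $Nq\to\infty$, we also have $\eta/q\to1$ in every $L^r(\nu)$, $r<\infty$.

Consider first the region $y<\sqrt\lambda$. Put $\bar\delta=-\delta_i/(N-1)$. By concavity of $\log\ell$, the integrand of (1.3) satisfies $g_i(y,t)\le e^{N\bar\delta}\nu(y+\bar\delta)$. By (3.1) and Markov's inequality,
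$$\mathbf E_\nu(1+\eta)\,\mathbb I_{y\le2\sqrt\lambda}=O(\lambda^k). \tag{3.2}$$
So this region contributes $O(\lambda^k)$ to $\pi_i(t)$.

Now let $y\ge\sqrt\lambda$, so that $\eta\le1/y\le\lambda^{-1/2}$. We have $(\log\ell)'=p+\eta$ and $(\log\ell)''=-\eta(p+\eta)$. A shift of $y$ by at most $K\lambda$ therefore changes $\eta$ by a factor $1+o(1)$. Taylor's formula yields
$$\frac{g_i(y,t)}{\nu(y)}=\exp\Big\{-\delta_i-\frac{qd_i}2+\Xi\Big\},$$
$$\Xi=-(\eta-q)\delta_i-\frac{d_i}2\big\{(1+o(1))\,\eta(p+\eta)-q\big\}.$$
On this region $\Xi$ is bounded above, so $e^\Xi=1+\Xi+O(\Xi^2)$. By (3.1) and (3.2),
$$\mathbf E_\nu\,\Xi\,\mathbb I_{y\ge\sqrt\lambda}=-\frac{\delta_i}{N-1}+O(\lambda^k)+o(v),\qquad \mathbf E_\nu\,\Xi^2\,\mathbb I_{y\ge\sqrt\lambda}=O(\delta_i^2)+o(v).$$
Adding the two regions and taking logarithms proves (2.14).

For (2.15), restrict the integrals to the set where $y\ge\sqrt\lambda$ and $|\eta/q-1|\le\epsilon$, with $\epsilon\to0$ sufficiently slowly. This set has $\nu$-measure $1-o(1)$. The ratio $g_i/\nu$ is bounded for $y\ge\sqrt\lambda$, and $\pi_i$ is bounded away from zero. Hence the set carries a proportion $1-o(1)$ of the integral $\pi_i$. On it,
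$$\frac{g_{ij}}{g_i}=\frac1{\ell(y+\delta_j)}=(1+o(1))\,q,\qquad \frac{g_j}{g_i}-1=\frac{\ell(y+\delta_i)}{\ell(y+\delta_j)}-1=(1+o(1))(\delta_i-\delta_j).$$
Since $g_{ij}\ge0$ and $g_j-g_i$ does not change sign in $y$, both inequalities in (2.15) follow. $\square$
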